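# CONVERGENCE SETS OF A GENERAL ITERATIVE METHOD FOR VARIATIONAL INCLUSION AND FIXED POINT PROBLEMS WITHOUT A COMMON SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study Liu's implicit and explicit schemes for a variational inclusion and a strictly pseudo-contractive mapping, assuming that each problem is solvable but not that they have a common solution. For a constant step size and a constant relaxation parameter, we show that the possible sets of parameter pairs giving convergence are exactly the $F_\sigma$ subsets of the parameter rectangle. All of them occur in $\mathbb R^3$, but not all occur in $\mathbb R^2$. All of them also arise from three fixed subspaces of $\ell^2$, after an arbitrarily small translation of one subspace. In this affine example, a linear functional of the limit can be made equal to any real function of the parameters whose graph is $\sigma$-compact.

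**Keywords:** Variational inclusion, strictly pseudo-contractive mapping, inconsistent problem, relaxed projection, $F_\sigma$ set.

**Mathematics Subject Classification:** 47H05, 47H09, 47J25, 54H05.

## 1. Introduction

Let $H$ be a real Hilbert space. Given $A:H\to H$ and $M:H\to2^H$, the variational inclusion problem asks for $u\in H$ with
$$0\in Au+Mu. \tag{1.1}$$
We write $VI(H,A,M)$ for its solution set, and $F(S)$ for the fixed point set of a mapping $S$.

**Special Cases.**

(1) For $M=\partial\phi$, with $\phi$ proper, convex and lower semicontinuous, (1.1) is a mixed variational inequality.

(2) For $M=\partial\delta_V$, with $\delta_V$ the indicator function of a closed convex set $V$, it is the classical variational inequality over $V$.

Fix $\alpha>0$ and $k\in[0,1)$. The mapping $A$ is *$\alpha$-inverse-strongly monotone* if $\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y\in H$. A mapping $S:H\to H$ is *$k$-strictly pseudo-contractive* if
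$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2,\quad\forall x,y\in H.$$
We call $(A,M,S)$ an *admissible triple* if $A$ and $S$ have these properties, $M$ is maximal monotone, and both $VI(H,A,M)$ and $F(S)$ are nonempty. Put $J_{M,\lambda}=(I+\lambda M)^{-1}$ and
$$T_p=\big(\beta I+(1-\beta)S\big)J_{M,\lambda}(I-\lambda A),\qquad p=(\lambda,\beta)\in\Delta:=(0,2\alpha)\times[k,1).$$

Building on the general iterative method of Marino and Xu [13], Liu [12] introduced the implicit scheme
$$x_n=\alpha_n\gamma f(x_n)+(I-\alpha_nB)T_{p_n}x_n \tag{1.2}$$
and the explicit scheme
$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nB)T_{p_n}x_n, \tag{1.3}$$
where $f$ is a contraction and $B$ is a strongly positive bounded linear operator. The strong convergence theorems of [12] assume that $F(S)\cap VI(H,A,M)\ne\emptyset$. They allow every constant choice $p_n=p\in\Delta$, and the limit does not depend on $p$.

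This assumption is hard to check, and a small change in the data can destroy it. We therefore ask: *if the two problems are only solvable separately, for which pairs $(\lambda,\beta)$ do the schemes converge, and how can the limit depend on the pair?*

Earlier work on inconsistent problems gives partial information. Cheney and Goldstein [8] showed that the composition of two projections has a fixed point exactly when the distance between the two sets is attained. A theorem of Bauschke and Moursi [4] gives $\inf_x\|x-T_px\|=0$ for every admissible triple when $\beta>k$. For affine subspaces satisfying a regularity condition, Bauschke and Edwards [3] and, recently, Bauschke and Tung [5] proved that cyclic relaxed projections converge. Divergence can occur without regularity [3].

The closest results concern three convex sets. Baillon, Combettes and Cominetti [1] gave planar examples in which the existence of a limit cycle depends on the relaxation parameter. Cominetti, Roshchina and Williamson [9] constructed three sets in $\mathbb R^3$ whose cycles have no limit as that parameter tends to zero. We know of no description of the parameter sets, or of the limit functions, that can occur.

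In this paper, we determine these sets for constant parameters. They are exactly the $F_\sigma$ subsets of $\Delta$, and three is the least dimension in which all of them occur. Linearity imposes no restriction in infinite dimensions: one consistent problem built from three subspaces of $\ell^2$ produces every such set under arbitrarily small translations. We also determine the possible scalar components of the limit when each $T_p$ has at most one fixed point. They are exactly the functions with $\sigma$-compact graph.

## 2. Preliminaries

For a closed linear subspace $X$, let $P_X$ be the orthogonal projection onto $X$ and $Q_X=I-P_X$. The graph of an operator $M$ is denoted by $G(M)$. Since $\Delta$ is $\sigma$-compact, its $F_\sigma$ subsets are its $\sigma$-compact subsets. We use the notation
$$C=I-S,\quad \Phi_\lambda=J_{M,\lambda}(I-\lambda A),\quad \mu=1-\beta,\quad s=\frac\lambda\alpha\in(0,2),\quad t=\frac{2\mu}{1-k}\in(0,2].$$
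The mapping $S$ is $k$-strictly pseudo-contractive if and only if $C$ is $\frac{1-k}2$-inverse-strongly monotone. Hence $I-\mu C$, $\Phi_\lambda$ and $T_p=(I-\mu C)\Phi_\lambda$ are nonexpansive. For this and other standard facts on monotone operators, see [2].

By definition, $x\in F(T_p)$ if and only if there are $u,a,m,c\in H$ with
$$a=Ax,\quad m\in Mu,\quad c=Cu,\quad x-u=\lambda(a+m)=-\mu c. \tag{2.1}$$

**Definition 2.1.** The *convergence set* of an admissible triple is
$$\Lambda=\{p\in\Delta:F(T_p)\neq\emptyset\}.$$

Theorem 3.1 will justify the name.

**Lemma 2.2.** ([2, 6]) *Let $T:H\to H$ be nonexpansive. If $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$. If $\{T^j0\}$ is bounded, then $F(T)\ne\emptyset$.*

**Lemma 2.3.** ([13]) *Let $f$ be a contraction with coefficient $\rho\in(0,1)$. Let $B$ be bounded, linear and self-adjoint with $\langle Bx,x\rangle\ge\bar\gamma\|x\|^2$ for all $x$, where $\bar\gamma>0$, and let $0<\gamma<\bar\gamma/\rho$. Let $0<\alpha_n<\min\{1,\|B\|^{-1}\}$ satisfy*
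$$\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad\sum|\alpha_{n+1}-\alpha_n|<\infty.$$
*Then $\|I-\alpha_nB\|\le1-\alpha_n\bar\gamma$. If $T$ is nonexpansive and $F(T)\ne\emptyset$, the sequences (1.2) and (1.3), with $T$ in place of $T_{p_n}$, converge strongly to the unique $q\in F(T)$ such that*
$$\langle(B-\gamma f)q,z-q\rangle\ge0,\quad\forall z\in F(T). \tag{2.2}$$

**Lemma 2.4.** ([14]) *Let $a_n\ge0$ and $a_{n+1}\le(1-\gamma_n)a_n+o(\gamma_n)$, where $\gamma_n\in(0,1)$ and $\sum\gamma_n=\infty$. Then $a_n\to0$.*

**Lemma 2.5.** *For $x\in H$ put $u=\Phi_\lambda x$, $a=Ax$ and $m=\lambda^{-1}(x-u)-a$. Define $u',a',m'$ from $x'$ in the same way. Then*
$$\begin{aligned}\|x-x'\|^2-\|u-u'\|^2&\ge\lambda(2\alpha-\lambda)\|a-a'\|^2+\lambda^2\|m-m'\|^2\\&\ge\Big(1-\frac\lambda{2\alpha}\Big)\|(x-u)-(x'-u')\|^2.\end{aligned} \tag{2.3}$$
*For fixed $p$, all solutions of (2.1) have the same $a$, $m$ and $c$.*

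*Proof.* Let $v=x-\lambda a=u+\lambda m$, and define $v'$ likewise. Since $m\in Mu$ and $m'\in Mu'$,
$$\|u-u'\|^2+\lambda^2\|m-m'\|^2\le\|v-v'\|^2\le\|x-x'\|^2-\lambda(2\alpha-\lambda)\|a-a'\|^2.$$
The second inequality in (2.3) follows from $\|y+z\|^2\le\theta^{-1}\|y\|^2+(1-\theta)^{-1}\|z\|^2$ with $\theta=\lambda/(2\alpha)$.

If $x,x'\in F(T_p)$, then $\|x-x'\|\le\|u-u'\|$ because $I-\mu C$ is nonexpansive. So $a=a'$ and $m=m'$, and (2.1) gives $c=c'$. □

**Lemma 2.6.** *If $p_n\to p$ in $\Delta$ and $\{x_n\}$ is bounded, then $\|T_{p_n}x_n-T_px_n\|=O(|p_n-p|)$.*

*Proof.* Let $u=\Phi_\lambda x$ and $u'=\Phi_{\lambda'}x$. The monotonicity of $M$ gives
$$\Big\langle\frac{x-u}\lambda-\frac{x-u'}{\lambda'},u-u'\Big\rangle\ge0,$$
so $\|u-u'\|\le|1-\lambda'/\lambda|\,\|x-u\|$. Therefore
$$\|T_{p'}x-T_px\|\le|1-\lambda'/\lambda|\,\|x-u\|+|\beta'-\beta|\,\|Cu\|.$$
Both norms on the right are bounded when $x$ stays in a bounded set. □

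For $r\in[0,1]$ and $\theta\in[0,\frac12]$, define a continuous function $h_{r,\theta}:\Delta\to[0,1]$ by
$$h_{r,\theta}(p)=\frac{r^2s}{r^2s+t+r\theta st}.$$
Let $\mathcal L$ be the countable set of rational linear combinations of the $h_{r,\theta}$ with $r$ and $\theta$ rational.

**Lemma 2.7.** *On each compact set $K\subset\Delta$, every continuous real function is a uniform limit of members of $\mathcal L$.*

*Proof.* The closure of $\mathcal L$ in the uniform norm on $K$ is the closed linear span of all the $h_{r,\theta}$. Let $\nu$ be a finite signed Borel measure on $K$ annihilating this span. Taking $(\xi,\eta)=(r^2,r\theta)$, we see that
$$\int_K\frac{d\nu}{\xi+t/s+\eta t}=0$$
for all $(\xi,\eta)$ in a nonempty open subset of $(0,\infty)^2$. Fix a point of this subset and put $L=\xi+t/s+\eta t$. Differentiation in $\xi$ and $\eta$ yields
$$\int_K\Big(\frac1L\Big)^i\Big(\frac tL\Big)^j\,\frac{d\nu}L=0,\quad\forall i,j\ge0.$$
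The functions $1/L$ and $t/L$ determine $t$ and $s$, so they separate the points of $K$. The Stone–Weierstrass theorem gives $\nu=0$, and the Hahn–Banach theorem completes the proof. □

Given closed linear subspaces $U,V,W$ and a vector $w$, consider the triple
$$A=\frac1\alpha Q_U,\qquad M=\partial\delta_V,\qquad Sx=x-\frac2{1-k}Q_W(x-w). \tag{2.4}$$
It is admissible, with $VI(H,A,M)=U\cap V$ and $F(S)=w+W$. Here $T_p$ is a relaxed projection onto $U$, followed by the projection onto $V$ and a relaxed projection onto $w+W$. By (2.1), its fixed points are the points $x=u-tQ_W(u-w)$, where $u\in V$ solves
$$P_V\big[sQ_Uu+t(I-sQ_U)Q_W(u-w)\big]=0. \tag{2.5}$$

The next lemma is the main step. It uses a nearly singular change of variable in $V$ to magnify one linear combination of the solutions of scalar problems, while everything else stays small.

**Lemma 2.8.** *Let $\psi\in\mathcal L$ and $\varepsilon>0$. There are subspaces $U,V,W$ of a Euclidean space, a unit vector $e$, and a vector $w$ with $\|w\|\le\varepsilon$, having the following properties.*

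(i) *For every $p\in\Delta$, the mapping $T_p$ of (2.4) has exactly one fixed point $x(p)$. It is continuous in $p$, and $\|x(p)-\psi(p)e\|\le\varepsilon$.*

(ii) *If $w$ is replaced by $0$, then $F(T_p)=\{0\}$ for every $p$.*

(iii) *Both $U\cap(w+W)$ and $V\cap(w+W)$ contain a point of norm at most $\varepsilon$.*

*Proof.* Write $\psi=\sum_{i=1}^N\omega_ih_i$ with $h_i=h_{r_i,\theta_i}$. Since $h_{0,0}=0$, we may add one term and assume that $\sum\omega_i=0$. Let $v=N^{-1/2}(1,\dots,1)\in\mathbb R^N$, and let $\Pi$ be the orthogonal projection onto $\mathbb Rv$. For $0<\eta\le\frac18$, put
$$R=\operatorname{diag}(r_i),\quad\Theta=\operatorname{diag}(\theta_i),\quad D=\tfrac18(I-\Pi)+\eta\Pi,\quad d=-\eta\sqrt N\,(\omega_1,\dots,\omega_N).$$
Choose $\eta$ so small that $10\|d\|\le\varepsilon$.

The symmetric matrix
$$\mathcal G=\begin{pmatrix}I&DR&D\\RD&I&-\Theta\\D&-\Theta&I\end{pmatrix}$$
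satisfies $\|\mathcal G-I\|\le\frac12+\frac18+\frac18<1$, so it is positive definite. The three block columns of $\mathcal G^{1/2}$ are linear isometries $L_0,L_1,L_2:\mathbb R^N\to\mathbb R^{3N}$ with
$$L_0^*L_1=DR,\qquad L_0^*L_2=D,\qquad L_1^*L_2=-\Theta.$$
Set
$$V=\operatorname{ran}L_0,\quad U=\ker L_1^*,\quad W=\ker L_2^*,\quad w=L_2d,\quad e=L_0v.$$
Then $Q_U=L_1L_1^*$, $Q_W=L_2L_2^*$ and $\|w\|=\|d\|$.

Write $u=L_0\xi$ and $\zeta=D\xi$. Equation (2.5) becomes
$$D\big[sR^2\zeta+t(I+sR\Theta)(\zeta-d)\big]=0.$$
As $D$ is invertible, its unique solution is
$$\zeta_i=d_i\big(1-h_i(p)\big),\quad i=1,\dots,N.$$
The same computation with $d=0$ proves (ii).

Since $0\le h_i\le1$, we have $\|\zeta\|\le\|d\|$ and $\|\zeta-d\|\le\|d\|$. Moreover,
$$\langle\zeta,v\rangle=-\eta\sum\omega_i\big(1-h_i(p)\big)=\eta\psi(p).$$
Hence $\xi=\psi(p)v+8(I-\Pi)\zeta$, and the fixed point is
$$x(p)=\psi(p)e+8L_0(I-\Pi)\zeta-tL_2(\zeta-d).$$
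Thus $\|x(p)-\psi(p)e\|\le10\|d\|$, which proves (i).

Finally, $\Pi d=0$, so the point $L_0D^{-1}d=8L_0d$ belongs to $V\cap(w+W)$. The point $y=(L_2+L_1\Theta)(I-\Theta^2)^{-1}d$ satisfies $L_1^*y=0$, $L_2^*y=d$ and $\|y\|\le2\|d\|$. This proves (iii). □

The last lemma rests on the classical fact that a projection of a closed convex set need not be closed (see Klee [11]). The example in [9] also places its irregular behavior in a flat direction over a strictly convex base.

**Lemma 2.9.** *Let $Z\subset\mathbb R^2$ be nonempty and $\sigma$-compact. There is a proper lower semicontinuous convex function $\phi$ on $\mathbb R^2\times\mathbb R$ such that, for $y,z\in\mathbb R^2$,*
$$(y,0)\in\partial\phi(z,\tau)\ \text{ for some }\tau\in\mathbb R\iff y=z\in Z.$$

*Proof.* Write $Z$ as the union of an increasing sequence of nonempty compact sets $Z_n$. Let $\phi$ be the supremum of all affine functions $l$ such that, for every $n\in\mathbb N$,
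$$l(z,n)\le\tfrac12|z|^2+\tfrac1n\quad(z\in\mathbb R^2),\qquad l(z,n)\le\tfrac12|z|^2\quad(z\in Z_n).$$
The tangent planes of $\frac12|z|^2$ qualify. Hence $\inf_\tau\phi(z,\tau)=\frac12|z|^2$ for every $z$, and the infimum is attained when $z\in Z$.

Let $z_0\notin Z$ and $\tau_0\in\mathbb R$. Choose a positive integer $N>\tau_0$, and $\varepsilon>0$ with $\varepsilon N\le\min\{1/N,\frac12\operatorname{dist}(z_0,Z_N)^2\}$. The affine function
$$l(z,\tau)=\tfrac12|z|^2-\tfrac12|z-z_0|^2+\varepsilon(N-\tau)$$
qualifies, as one checks separately for $n\ge N$ and for $n<N$. So $\phi(z_0,\tau_0)>\frac12|z_0|^2$. The infimum is therefore attained exactly when $z\in Z$.

Now $(y,0)\in\partial\phi(z,\tau)$ means that $(z,\tau)$ minimizes $\phi(z',\tau')-\langle y,z'\rangle$. This happens exactly when $z=y$ and $\phi(y,\tau)=\frac12|y|^2$. □

## 3. Main Results

In this section, $f$, $B$, $\gamma$ and $\{\alpha_n\}$ are as in Lemma 2.3, and $x_1$ in (1.3) is arbitrary. For $p\in\Lambda$, we denote by $q(p)$ the solution of (2.2) with $T=T_p$. The first theorem follows from standard arguments. The three subsequent theorems show how far its restrictions are exact.

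**Theorem 3.1.** *Let $(A,M,S)$ be admissible, and let $p_n\to p$ in $\Delta$.*

(a) *If $p\in\Lambda$ and $|p_n-p|=o(\alpha_n)$, then both (1.2) and (1.3) converge strongly to $q(p)$.*

(b) *If $p\notin\Lambda$, then the sequence (1.2) tends to infinity in norm, and the sequence (1.3) is unbounded.*

(c) *The set $\Lambda$ is an $F_\sigma$ subset of $\Delta$. If every $T_p$ has at most one fixed point, then for each $e\in H$ the function $p\mapsto\langle q(p),e\rangle$ on $\Lambda$ has a $\sigma$-compact graph.*

*Proof.* (a) Let $\{x_n'\}$ be generated by the same scheme with the constant parameter $p$. It converges to $q(p)$ by Lemma 2.3. For (1.3), Lemma 2.6 applied to $\{x_n'\}$ gives
$$\|x_{n+1}-x_{n+1}'\|\le\big(1-\alpha_n(\bar\gamma-\gamma\rho)\big)\|x_n-x_n'\|+o(\alpha_n),$$
and Lemma 2.4 applies. For (1.2), the same inequality holds with $\|x_n-x_n'\|$ on the left, so again $x_n-x_n'\to0$.

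(b) Along a bounded subsequence of (1.2), Lemma 2.6 gives $x_n-T_px_n\to0$. Lemma 2.2 would then give $p\in\Lambda$.

Suppose that the sequence (1.3) satisfies $\|x_n\|\le R$ for all $n$. Then $x_{n+1}-T_px_n\to0$, and hence $x_{n+j}-T_p^jx_n\to0$ for each fixed $j$. Since $\|T_p^j0\|\le\|x_n\|+\|T_p^jx_n\|$, we obtain $\|T_p^j0\|\le2R$ for all $j$. Again $p\in\Lambda$.

(c) For a compact set $K\subset\Delta$ and $R>0$, the set
$$\{(p,\langle x,e\rangle):p\in K,\ x\in F(T_p),\ \|x\|\le R\}$$
is compact, by weak sequential compactness and Lemmas 2.6 and 2.2. Thus $\{(p,\langle x,e\rangle):x\in F(T_p)\}$ is $\sigma$-compact, and so is its projection $\Lambda$. □

**Theorem 3.2.** *There are closed linear subspaces $U,V,W$ of $\ell^2$ with the following property. Let $E\subset\Delta$, let $g:E\to\mathbb R$ have a $\sigma$-compact graph, and let $\varepsilon>0$. Then there are $w,e\in\ell^2$ with $\|w\|<\varepsilon$ such that any two of $U$, $V$ and $w+W$ intersect, and the triple (2.4) satisfies*

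(a) *$\Lambda=E$;*

(b) *for each $p\in E$, we have $F(T_p)=\{q(p)\}$ and $\langle q(p),e\rangle=g(p)$.*

*In particular, taking $g=0$, every $F_\sigma$ subset of $\Delta$ is obtained in this way.*

*Proof.* Let $\{\psi_j\}$ list every member of $\mathcal L$ infinitely often. Apply Lemma 2.8 to $\psi_j$ with accuracy $2^{-j}$. This gives a Euclidean space $H_j$, together with $U_j,V_j,W_j,w_j,e_j$ and fixed points $x_j(p)$. Identify $\bigoplus H_j$ with $\ell^2$, and put
$$U=\bigoplus U_j,\qquad V=\bigoplus V_j,\qquad W=\bigoplus W_j.$$
These subspaces do not depend on $E$, $g$ or $\varepsilon$.

The functions $\chi_j(p)=\langle x_j(p),e_j\rangle$ are continuous, and
$$|\chi_j-\psi_j|\le2^{-j},\qquad|\chi_j(p)|\le\|x_j(p)\|\le|\chi_j(p)|+2^{-j}.$$
By Lemma 2.7, any continuous function on $\Delta$ is approximated, on any compact set and to any given accuracy, by $\chi_j$ for infinitely many $j$.

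For $J\subset\mathbb N$, take $w=\sum_{j\in J}w_j$. Then $\|w\|<\varepsilon$ if $\min J$ is large. The three affine subspaces intersect pairwise, by Lemma 2.8(iii) and $0\in U\cap V$. The mapping $T_p$ acts on each $H_j$ separately. By Lemma 2.8(i) and (ii), its only possible fixed point is $\sum_{j\in J}x_j(p)$, and
$$p\in\Lambda\iff\sum_{j\in J}\chi_j(p)^2<\infty. \tag{3.1}$$
It remains to choose $J$. We use two classical devices from the theory of real functions (for the first, compare [10]).

Write the graph of $g$ as an increasing union of compact sets, and let $E_n$ be their projections to $\Delta$. Then $E_n$ is compact, $E=\bigcup E_n$, and $g|_{E_n}$ is continuous because its graph is compact. By Tietze's theorem, $g|_{E_n}$ extends to a continuous function $g_n$ on $\Delta$. For each $p\in E$, we have $g_n(p)=g(p)$ for all large $n$.

Next, put $d_n(p)=\operatorname{dist}(p,E_n)$, with $d_n=1$ if $E_n$ is empty. Enumerate the continuous functions
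$$\big(\min\{1,id_n\}-\min\{1,(i-1)d_n\}\big)^{1/2},\qquad i,n\in\mathbb N,$$
as a single sequence $\{\varphi_l\}$. For fixed $n$, their squares sum to the indicator of $\Delta\setminus E_n$. Consequently,
$$\sum_l\varphi_l(p)^2=\#\{n:p\notin E_n\}, \tag{3.2}$$
which is finite exactly when $p\in E$.

Let $\{K_n\}$ be an increasing sequence of compact sets with union $\Delta$. Choose inductively $i_1<j_1<i_2<j_2<\cdots$, with $i_1$ large, so that on $K_n$
$$|\chi_{i_n}-\varphi_n|\le2^{-n},\qquad\Big|\sum_{l=1}^n2^{-l}\chi_{j_l}-g_n\Big|\le4^{-n}. \tag{3.3}$$
The second requirement is met by approximating $2^n\big(g_n-\sum_{l<n}2^{-l}\chi_{j_l}\big)$ within $2^{-n}$. Put
$$J=\{i_n,j_n:n\in\mathbb N\},\qquad e=\sum_n2^{-n}e_{j_n}.$$

If $p\notin E$, then (3.2) and (3.3) give $\sum\chi_{i_n}(p)^2=\infty$. So $p\notin\Lambda$ by (3.1).

If $p\in E$, the same series converges. For large $n$, we also have $p\in K_{n-1}$ and $g_n(p)=g_{n-1}(p)=g(p)$. Comparing (3.3) for $n$ and $n-1$, we get $|\chi_{j_n}(p)|\le5\cdot2^{-n}$. Hence $p\in\Lambda$ by (3.1), and
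$$\langle q(p),e\rangle=\sum_n2^{-n}\chi_{j_n}(p)=g(p).\qquad\square$$

**Theorem 3.3.** *Let $\dim H\ge3$. A set $E\subset\Delta$ is the convergence set of an admissible triple on $H$ if and only if it is an $F_\sigma$ set. The triple can be chosen with $A$ and $S$ affine, $M$ a subdifferential, and $F(S)\cap VI(H,A,M)=\emptyset$.*

*Proof.* Necessity is Theorem 3.1(c). For sufficiency we may assume that $H=\mathbb R^2\times\mathbb R$, since $A$, $M$ and $C$ can be extended by zero in the remaining coordinates. Define
$$\zeta(p)=\Big(\frac t{s+t},\ \frac{t(1-s)}{2s+t-st}\Big),\qquad p\in\Delta.$$
The second denominator equals $s(2-t)+t>0$, so $\zeta$ is continuous. Its first coordinate is positive and determines $t/s$. Its second coordinate equals $y/(2+y)$, where $y=t/s-t$, and then determines $t$. Hence $\zeta$ is injective and does not vanish.

Take $\phi$ from Lemma 2.9 for $Z=\zeta(E)\cup\{0\}$. For $z=(z_1,z_2)$, set
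$$A(z,\tau)=\frac1\alpha(0,z_2,0),\qquad M=\frac1\alpha\partial\phi,\qquad C(z,\tau)=\frac2{1-k}(z_1-1,z_2-1,0),$$
and $S=I-C$. Then $F(S)=\{(1,1)\}\times\mathbb R$. By Lemma 2.9, $VI(H,A,M)$ is a nonempty subset of $\{0\}\times\mathbb R$. So the triple is admissible and has no common solution.

Consider (2.1) with $u=(z,\tau)$. Its third coordinate says that the last component of $m$ is zero. By Lemma 2.9, this is possible for some $\tau$ exactly when $z\in Z$, and then $m=\alpha^{-1}(z,0)$. The other two coordinates read
$$sz_1+t(z_1-1)=0,\qquad s\big(z_2-t(z_2-1)\big)+sz_2+t(z_2-1)=0,$$
that is, $z=\zeta(p)$. Therefore $\Lambda=\zeta^{-1}(Z)=E$. □

**Theorem 3.4.** (a) *If $H=\mathbb R$, then $\Lambda=\Delta$ for every admissible triple.*

(b) *Let $\beta_0\in(k,1)$, let $\mathcal C\subset(0,2\alpha)$ be a Cantor set, and put $\mathcal D=\mathcal C\times\{\beta_0\}$. The $F_\sigma$ set $\Delta\setminus\mathcal D$ is not the convergence set of any admissible triple on $\mathbb R^2$.*

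*Proof.* In both parts, fix $z_1\in VI(H,A,M)$ and $z_2\in F(S)$.

(a) Put $d=x-\Phi_\lambda x$ and $\kappa=1-\lambda/(2\alpha)>0$. By (2.3) with $x'=z_1$,
$$(1+\kappa)d^2\le2d(x-z_1).$$
For large positive $x$, this gives $0\le d\le2(x-z_2)$. Hence $|T_px-z_2|\le|\Phi_\lambda x-z_2|\le x-z_2$, and $T_px\le x$. Similarly, $T_px\ge x$ for large negative $x$. The intermediate value theorem gives a fixed point.

(b) Suppose that $\Lambda=\Delta\setminus\mathcal D$. Replacing $A$ by $A-Az_1$ and $M$ by $M+Az_1$ does not change $T_p$. We may thus assume that $Az_1=0\in Mz_1$.

We first reduce the problem to the line. A solution of (2.1) satisfies $\|x-z_2\|\le\|u-z_2\|$. Together with (2.3), this gives
$$\begin{aligned}\lambda(2\alpha-\lambda)\|a\|^2+\lambda^2\|m\|^2&\le\|x-z_1\|^2-\|u-z_1\|^2\\&\le2\langle x-u,z_2-z_1\rangle=2\lambda\langle a+m,z_2-z_1\rangle.\end{aligned} \tag{3.4}$$
Take $p_n\in\Lambda$ converging to a point of $\mathcal D$, and solutions $(x_n,u_n,a_n,m_n,c_n)$ of (2.1) for $p_n$. Lemmas 2.6 and 2.2 force $\|x_n\|\to\infty$. By (3.4) and (2.1), the sequences $a_n,m_n,c_n$ and $x_n-u_n$ are bounded. After passing to a subsequence, $x_n/\|x_n\|$ and $u_n/\|x_n\|$ tend to a unit vector $e$, and $(a_n,m_n,c_n)\to(a_\infty,m_\infty,c_\infty)$.

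For $(y,b)\in G(A)$, divide $\langle a_n-b,x_n-y\rangle\ge0$ by $\|x_n\|$ and pass to the limit. We get $\langle b,e\rangle\le\langle a_\infty,e\rangle$, and the corresponding inequalities hold for $M$ and $C$. All three ranges contain $0$, so $\langle a_\infty,e\rangle$, $\langle m_\infty,e\rangle$ and $\langle c_\infty,e\rangle$ are nonnegative. By (2.1), a combination of them with positive coefficients vanishes, so all three are zero. Thus
$$\langle b,e\rangle\le0\quad\text{for every }b\text{ in the range of }A,\ M\text{ or }C. \tag{3.5}$$

This has two consequences. First, $a,m,c\perp e$ in every solution of (2.1), for any $p$. Second, if $(y,b)$ lies in one of the three graphs and $b\perp e$, then $(y+\tau e,b)$ lies in that graph for all $\tau\ge0$. Indeed, (3.5) gives $\langle b-b',y+\tau e-y'\rangle\ge0$ for every $(y',b')$ in the graph, and all three operators are maximal monotone.

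Identify $e^\perp$ with $\mathbb R$, let $\pi$ be the orthogonal projection onto it, and put
$$G_A=\{(\pi y,b):(y,b)\in G(A),\ b\perp e\}.$$
Define $G_M$ and $G_C$ in the same way. The two consequences show that $p\in\Lambda$ if and only if there are pairs
$$(x,a)\in G_A,\qquad(u,m)\in G_M,\qquad(u,c)\in G_C \tag{3.6}$$
with $x-u=\lambda(a+m)=-\mu c$. For the "if" part, lift the three pairs to the same sufficiently large height in the direction $e$.

The set $G_M$ is monotone, so it is contained in the graph of a maximal monotone operator $\bar M$ on $\mathbb R$. The sets $G_A$ and $G_C$ are graphs of nondecreasing functions on subsets of $\mathbb R$, with Lipschitz constants $1/\alpha$ and $2/(1-k)$. Extend them to functions $\bar A$ and $\bar C$ on $\mathbb R$ with the same properties. The triple $(\bar A,\bar M,I-\bar C)$ is admissible, since $\pi z_1$ and $\pi z_2$ solve its two problems. We call (2.1) for this triple the *scalar system*. By (a), it is solvable for every $p$.

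No solution of the scalar system has $c=0$. Such a solution would work for every $p$. By Lemma 2.5, a solution satisfying (3.6) at a point of $\Lambda$ would then also have $c=0$. It too would work for every $p$, giving $\Lambda=\Delta$.

Put $\sigma(p)=\mu/\lambda$. Suppose that the scalar system has two distinct solutions at $p$. By Lemma 2.5, they have the same $a,m,c$, so they differ in both $x$ and $u$. A monotone operator on $\mathbb R$ takes only countably many values at more than one point. Since $\sigma(p)=-(a+m)/c$, there is a countable set $\Sigma$ such that the solution is unique whenever $\sigma(p)\notin\Sigma$.

Choose $p_0\in\mathcal D$ with $\sigma(p_0)\notin\Sigma$. Its solution violates one of the conditions (3.6). We move the parameter while keeping the offending pair fixed.

- If that pair is $(u,m)$ or $(u,c)$, keep $u,m,c$, vary $\mu$, and put $x=u-\mu c$, $a=\bar Ax$ and $\lambda=-\mu c/(a+m)$.
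- If it is $(x,a)$, keep $x,a$ and move $(u,m)$ along $G(\bar M)$, which is a continuous injective curve by Minty's parametrization. Put $c=\bar Cu$, $\mu=(u-x)/c$ and $\lambda=(x-u)/(a+m)$.

The denominators are nonzero at $p_0$, and $p_0$ is interior to $\Delta$. In either case, a small variation gives a connected set $\Gamma\subset\Delta$ containing $p_0$. It contains another point: this is clear in the first case, and follows from uniqueness at $p_0$ in the second.

For each $p\in\Gamma$, the scalar system has a solution violating (3.6). If $\sigma(p)\notin\Sigma$, this is its only solution, so $p\in\mathcal D$. The interval $\sigma(\Gamma)$ is therefore contained in the meager set $\Sigma\cup\sigma(\mathcal D)$. By Baire's theorem, it is the single point $\sigma(p_0)$. Hence $\Gamma\subset\mathcal D$. But $\sigma$ is injective on $\mathcal D$, so $\Gamma=\{p_0\}$, a contradiction. □

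**Remark 3.5.** For $w=0$, the triple in Theorem 3.2 has the common solution $0$, and the theorems of [12] apply. After an arbitrarily small translation of $F(S)$, each of the following can happen for constant parameters.

(1) The schemes converge exactly when $\lambda$ and $\beta$ are both rational.

(2) They converge for exactly one pair, or diverge for exactly one pair.

(3) They converge for every pair, but a linear functional of the limit is a continuous nowhere differentiable function of $(\lambda,\beta)$.

In contrast, no admissible triple gives convergence exactly when $\lambda$ is irrational, because that subset of $\Delta$ is not $F_\sigma$.

**Remark 3.6.** Theorem 3.2 needs infinite dimensions. Let $L$ be the linear part of $T_p$ for the triple (2.4). Comparing norms shows that $F(L)=U\cap V\cap W$. In finite dimensions, $\operatorname{ran}(I-L)=F(L)^\perp$ because $L$ is nonexpansive. This space contains $T_p0=tQ_Ww$, so $\Lambda=\Delta$.

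The forward step is also needed in this example. If $A=0$ and $M=\partial\delta_V$, then (2.1) reduces to $-Cu\in\partial\delta_V(u)$, so $\Lambda$ is empty or equal to $\Delta$.

**Remark 3.7.** The examples in [1] show that the existence of cycles can depend on a relaxation parameter. Theorems 3.1–3.3 describe all such dependence for the schemes of [12], whose relaxation of $S$ goes back to [7]. We have not classified the convergence sets in the plane, or the limit functions when fixed points are not unique. Nor have we treated parameters that approach a point of $\Lambda$ without satisfying $|p_n-p|=o(\alpha_n)$.
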